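# Universality of the SDP Relaxation of Sensor Network Localization on Open Sets of Positions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng asked whether the semidefinite programming (SDP) relaxation of sensor network localization obeys a square-root error bound. The known obstructions use points in special position. We show that the worst behavior of SDP persists on open sets of positions. In each dimension $d\ge2$, every homogeneous semidefinite system with integer data is simulated exactly by a network of linear size $n$, and the simulation stays exact when each point moves freely in a ball of radius of order $n^{-2}$. Three consequences hold throughout such sets. There are networks in which noise $\delta$ can move a correctly positioned sensor by order $\delta^{2^{-\Omega(n)}}$. There are uniquely localizable networks in which noise of size $2^{-2^{\Omega(n)}}$ forces a constant error in every SDP solution. Testing unique localizability remains as hard as exact semidefinite feasibility. Our graphs are specially constructed, not unit disk graphs, and the noise is worst-case.

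**Key words.** Sensor network localization, semidefinite program, error bound, singularity degree, universal rigidity.

## 1 Introduction

Consider $n$ points with true positions $p_1,\dots,p_n\in\mathbb R^d$. Points $1,\dots,m$ are sensors, whose positions are sought. The others are anchors, whose positions are given. For each edge $(i,j)$ in a set $\mathcal A$ we receive a measurement $d_{ij}$, where
$$d_{ij}^2=\|p_i-p_j\|^2+\delta_{ij}.$$
We call $\delta=\sum|\delta_{ij}|$ the *noise*. With $x_j=p_j$ for the anchors, the localization problem is
$$\min_{x_1,\dots,x_m}\ \sum_{(i,j)\in\mathcal A}\big|\,\|x_i-x_j\|^2-d_{ij}^2\big|.\tag{1}$$
It is NP-hard [11]. Biswas and Ye [2] relaxed it to the SDP
$$\min\sum_{(i,j)\in\mathcal A}|\ell_{ij}(Z)-d_{ij}^2|\quad\text{s.t.}\quad Z=\begin{bmatrix}Y&X^T\\X&I_d\end{bmatrix}\succeq0,\qquad X=[x_1\cdots x_m].\tag{2}$$
Here $\ell_{ij}(Z)=Y_{ii}-2Y_{ij}+Y_{jj}$ for two sensors, and $\ell_{ij}(Z)=Y_{ii}-2x_i^Tp_j+\|p_j\|^2$ if $j$ is an anchor.

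Let $W(Z)=Y-X^TX$. Its diagonal entries are the *individual traces*. Factoring $W(Z)$ shows that a feasible $Z$ is a placement $q_1,\dots,q_n$ in a space containing $\mathbb R^d$, with the anchors fixed. The projection of $q_i$ on $\mathbb R^d$ is $x_i$, and $\ell_{ij}(Z)=\|q_i-q_j\|^2$. The placement $q=p$ gives $Z^{\rm true}$. The network is *uniquely localizable* if $Z^{\rm true}$ is the only solution of (2) when $\delta=0$. This notion is due to So and Ye [12] and is the anchored form of universal rigidity.

Measurements and solvers are both inexact, so one needs to know how residuals translate into position errors. Tseng [16, Section 7] studied this for a second-order cone programming (SOCP) relaxation. He stated a bound of order $\sqrt\delta$ for the uniquely positioned sensors and asked whether such results extend to (2). Pong and Tseng [8] showed that a zero trace does not certify accuracy under noise. Javanmard and Montanari [5] proved bounds linear in the noise for a related SDP on sufficiently dense random geometric graphs.

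For general graphs, Sturm's theorem [13] gives the exponent $2^{-s}$, where $s$ is the singularity degree. Tanigawa [14] showed that $s$ can grow linearly for matrix completion, using coincident points in a space of growing dimension. Connelly and Gortler [3] exhibited sensitive frameworks in special position.

It is natural to hope that special position is the only cause of trouble. Generic semidefinite programs satisfy strict complementarity [1]. Randomly perturbed feasibility problems can be decided in expected polynomial time [18]. Most relevant here, Gortler and Thurston [4] proved that a universally rigid framework with generic (algebraically independent) coordinates has a dual certificate of maximal rank, so that $s\le 1$.

Do generic positions make (2) well behaved? We show that they do not. For $d\ge2$, Theorem 1 converts any homogeneous semidefinite system with integer data into a graph and a product $\mathcal P$ of balls of radius of order $n^{-2}$. For every $p\in\mathcal P$, the relaxation reproduces the system exactly, including its residuals. Suitable systems then give the following, each for all $p\in\mathcal P$.

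- A sensor with zero trace can have error exponent $2^{-\Omega(n)}$, and the singularity degree can be $\Omega(n)$ (Proposition 2). Thus no fixed exponent replaces $1/2$, even for generic positions.
- In a uniquely localizable network, suitably chosen noise of size $2^{-2^{\Omega(n)}}$ can force a constant error in every solution of (2) (Proposition 3). For most $p\in\mathcal P$, problem (1) recovers the positions from the same data to exponentially many digits (Proposition 4).
- Deciding unique localizability is as hard as semidefinite feasibility, even when the answer is promised to be constant on $\mathcal P$ (Proposition 5).

To our knowledge, none of these phenomena had been exhibited on an open set of positions. The edge sets are built for the purpose, and we make no claim about graphs defined by a radio range. Section 8 answers a second question of [16], on individual traces, by an example in special position.

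Two ingredients are classical: coning [17], and the repeated-squaring systems of Khachiyan (see [10]) and Sturm [13]. Universality theorems for linkages [6] are similar in spirit but rely on exact relations among the lengths. Our construction uses no such relation.

We write $\mathcal S^N$ for the real symmetric matrices of order $N$ and $\langle A,Q\rangle=\operatorname{trace}(AQ)$. The *residual* of an edge is $\rho_{ij}(Z)=\ell_{ij}(Z)-\|p_i-p_j\|^2$, and the edge is *exact* if its residual is zero. An *interior solution* is a point in the relative interior of the solution set.

## 2 Two Illustrative Examples

The first example shows how special position damages the exponent. Take anchors at $(\pm1,0)$ and $(0,2)$, and sensors at $p_1=(0,0)$ and $p_2=(0,1)$. Join sensor 1 to the first two anchors. Join sensor 2 to sensor 1 and the third anchor. With exact data, both the SDP and the SOCP relaxation have a unique solution. For small $t>0$, the placement
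$$x_1=(0,2t^2),\qquad x_2=\big(\sqrt{2t^2-t^4},\,1+t^2\big)$$
has residual $4t^4$ on two edges and zero on the others, yet $\|x_2-p_2\|\ge t$. So the exponent is at most $1/4$. In passing, this shows that the SOCP bound [16, Proposition 6] does not hold for all positions as stated; we do not use it. The effect depends on two collinear triples, which a perturbation destroys.

The second example shows a constraint that survives perturbation. Let $d=2$ and join every sensor to an anchor at the origin. Let $D(i,j)$ be the amount by which the cosine of the angle between $q_i$ and $q_j$ falls short of its true value. An exact edge $(i,j)$ has $D(i,j)=0$.

Take two triangles of sensors, $z_0z_1t_1$ and $z_1z_2t_2$. Any three vectors in the plane are linearly dependent, and an exact triangle passes this dependence on to the $q_i$. Eliminating $z_1$ leaves a dependence among $z_0,z_2,t_1,t_2$. Hence every sensor $t$ joined to $z_0$ and $z_2$ satisfies
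$$\gamma_1D(t_1,t)=\gamma_2D(t_2,t).$$

The coefficients vary with the positions, but they do not depend on $t$. They can therefore be absorbed into scale factors for $t_1$ and $t_2$. If the pairs $(t_1,t_2)$ used in this way form a tree, all coefficients can be absorbed at once, as when the entries of a matrix are normalized along a spanning forest [7]. What remains is a linear system that is the same for all positions. We must show that such systems are general enough, and that the triangles leave room for the intended solutions.

## 3 Hubs and Chains

Fix $d\ge2$. Our networks have $d+1$ anchors: two points $a,a'$, and $d-1$ affinely independent *hubs*. Every sensor is joined to every hub. Choose orthonormal coordinates in which the affine hull of the hubs is $\{0\}\times\mathbb R^{d-2}$. For each other point write
$$p_i=(r(i)u(i),\,p_i'),\qquad u(i)=(\cos\theta(i),\sin\theta(i)).$$

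The distances from a point to the hubs determine, and are determined by, its projection on their affine hull and its distance from that hull. So the hub edges are exact if and only if each $q_i$ arises from $p_i$ by replacing $u(i)$ with a unit vector $v(i)$ in a space containing $\mathbb R^2$. Here $v(a)=u(a)$ and $v(a')=u(a')$. We call such a family of unit vectors a *lifting*.

Split $v(i)=v^\parallel(i)+v^\perp(i)$ into its parts in and orthogonal to $\mathbb R^2$, and put
$$D(i,j)=u(i)^Tu(j)-v(i)^Tv(j).$$
Then
$$\begin{aligned}\rho_{ij}(Z)&=2r(i)r(j)D(i,j),\\ W(Z)_{ij}&=r(i)r(j)\,v^\perp(i)^Tv^\perp(j),\\ \|x_i-p_i\|&=r(i)\,\|v^\parallel(i)-u(i)\|.\end{aligned}\tag{3}$$
Call $i$ *pinned* if $v(i)=u(i)$.

**Lemma 1** *If $v(i)^Tg=u(i)^Tg$ for two linearly independent $g\in\mathbb R^2$, then $i$ is pinned. In particular, this holds if $i$ has exact edges to two pinned points whose vectors $u$ are not parallel.*

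**Proof.** The hypothesis gives $v^\parallel(i)=u(i)$. Both $v(i)$ and $u(i)$ are unit vectors, so $v^\perp(i)=0$. ∎

Each point other than a hub will be designated *horizontal* or *vertical*, with $a,a'$ horizontal. Let $t_1,\dots,t_J$ be distinct horizontal points, where $2\le J\le6$. A *chain* with *members* $(t_1,\dots,t_J)$ consists of new vertical sensors $z_0,\dots,z_J$ and the edges of the triangles $z_{j-1}z_jt_j$, $j=1,\dots,J$.

In Sections 3–5, $O(\cdot)$ hides absolute constants, $\epsilon>0$ is a rational constant that is small relative to them, and
$$h=\epsilon^2/n,$$
where $n$ is the number of points in the finished network.

**Assumption 1** *The angles $\theta(i)$ are distinct and $1/2<r(i)<2$. Horizontal points have $|\theta(i)|<h$. The sensor $z_j$ of any chain has $|\theta(z_j)-\pi/2-(-1)^jh|<\epsilon h$. Other vertical points have $|\theta(i)-\pi/2|<h$.*

Under this assumption no two vectors $u(i)$ are parallel, and $u(z)^Tu(t)=O(h)$ for vertical $z$ and horizontal $t$.

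**Lemma 2** *Under Assumption 1, each chain has numbers $\Lambda_j=1+O(\epsilon)$ and $\gamma_j=2h(1+O(\epsilon))$, depending only on the positions, such that the following hold with*
$$S_j(t)=\sum_{i=1}^j(-1)^{i-1}\gamma_iD(t_i,t).$$

**(a)** *If the edges of the chain are exact, then for every horizontal point $t$,*
$$\Lambda_jD(z_j,t)=D(z_0,t)+S_j(t),\qquad j=0,\dots,J.\tag{4}$$

**(b)** *Let unit vectors $v(t_1),\dots,v(t_J),v(z_0)$ satisfy $D(z_0,t_j)=-S_{j-1}(t_j)$ for all $j$. Then there are unit vectors $v(z_1),\dots,v(z_J)$ that make the edges of the chain exact.*

**Proof.** We have $u(z_j)=\alpha_ju(z_{j-1})+\beta_ju(t_j)$, where
$$\alpha_j=\frac{\sin(\theta(z_j)-\theta(t_j))}{\sin(\theta(z_{j-1})-\theta(t_j))}=1+O(h^2),$$
$$\beta_j=\frac{\sin(\theta(z_{j-1})-\theta(z_j))}{\sin(\theta(z_{j-1})-\theta(t_j))}=(-1)^{j-1}2h(1+O(\epsilon)).$$
Put $\Lambda_j=(\alpha_1\cdots\alpha_j)^{-1}$, with $\Lambda_0=1$, and $\gamma_j=\Lambda_j|\beta_j|$. Whenever
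$$v(z_j)=\alpha_jv(z_{j-1})+\beta_jv(t_j),\qquad j=1,\dots,J,\tag{5}$$
we have $D(z_j,t)=\alpha_jD(z_{j-1},t)+\beta_jD(t_j,t)$, and (4) follows by induction.

(a) On an exact triangle the vectors $v$ and $u$ have the same Gram matrix. They therefore satisfy the same linear relations, which gives (5).

(b) Define $v(z_j)$ by (5). Then (4) and the hypothesis give $D(z_{j-1},t_j)=0$. If $v(z_{j-1})$ is a unit vector, then $v$ and $u$ have the same Gram matrix on $\{z_{j-1},t_j\}$. By (5) this extends to $\{z_{j-1},t_j,z_j\}$. Induction on $j$ finishes the proof. ∎

## 4 Measuring Linear Forms

Let $C$, the *core*, be a set of horizontal points containing $a$ and $a'$. A *core pair* consists of two distinct core points that are not both anchors. We show that, after rescaling, any integer linear form in the values of $D$ on core pairs can be made to appear on a single edge.

**Proposition 1** *Let $\Phi_1,\dots,\Phi_M$ be integer linear forms in variables $\xi(c,c')$ indexed by the core pairs. Let $L$ be $|C|+M$ plus the number of binary digits of their nonzero coefficients. In polynomial time one can add $O(L)$ sensors and a set of edges, including distinct marked edges $e_1,\dots,e_M$, with the following property.*

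*Under Assumption 1 there are numbers $s(c)=1+O(\epsilon)$ and nonzero $\nu_k=O(h)$, depending only on the positions, such that* (a)–(c) *hold. Here $\xi(c,c')=s(c)s(c')D(c,c')$, and $H$ is the set of added horizontal sensors.*

**(a)** *In every lifting in which the added unmarked edges are exact, $D(e_k)=\nu_k\Phi_k(\xi)$ for all $k$.*

**(b)** *If, in addition, all points of $H$ are pinned and each core sensor occurs in at least two forms, then all core and added sensors are pinned.*

**(c)** *Let $v$ be a lifting of the core in a space $E$, with $|v(c)^Tv(c')|\le0.22$ for all core pairs. Then $v$ extends to the added sensors, in a larger space, so that the added unmarked edges are exact and the following interpolation property holds.*

> (I) *Given $\zeta_0\in E$ and numbers $\eta_t$, $t\in H$, with $\|\zeta_0\|\le\eta$ and $|\eta_t|\le\eta$, there is a vector $\zeta$ with $\zeta-\zeta_0\perp E$, $\ \zeta^Tv(t)=\eta_t$ for all $t\in H$, and $\|\zeta\|=O(\eta\sqrt n)$.*

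**Proof.** *Step 1: short alternating sums.* Introduce auxiliary variables $y,y'$ and the equation
$$y-y'+y-y'+y=0.$$
Add an integer multiple of $3y-2y'$ to $\Phi_k$ so that its coefficients sum to zero. Write the result as $P-P'$, where $P$ and $P'$ have nonnegative integer coefficients with the same total. Add a common multiple of $y$ to both so that this total becomes the next power of two, $2^g$.

Binary expansion writes $P$ as a list of variables whose weights are powers of two. If the list has more than one item, its smallest weight occurs an even number of times. Replace two items $y_1,y_2$ of that weight by a new auxiliary variable $y_3$ of twice the weight, and add the equation
$$y_1-y_3+y_2-y_3=0.$$
Repeating this leaves one variable, which the equations force to equal $2^{-g}P$. Do the same for $P'$. The difference of the two final variables is the *output sum* of $\Phi_k$. When the auxiliary equations hold, it equals $2^{-g}\Phi_k$.

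We now have $O(L)$ alternating sums of 2 to 5 terms each: the left sides of the auxiliary equations, and the output sums. If the core variables lie in $[0.77,1.23]$, the auxiliary equations have a solution in this interval. Indeed, take $y=4/5$ and $y'=6/5$; the other auxiliary variables are averages.

*Step 2: the graph.* Represent each auxiliary variable by its own pair of new horizontal sensors. Call these sensors and the core points *base points*. Add a horizontal sensor $o$, and a chain $(o,b)$ for each base point $b$.

To *attach* a horizontal point to a chain of which it is not a member means to join it to $z_0,z_2,\dots$. To attach it *oddly* means to join it to $z_1,z_3,\dots$.

For each alternating sum we build a *block*. Let its terms correspond, in order, to the pairs $(b_1,b_1'),\dots,(b_J,b_J')$, where repetitions are allowed. Add horizontal sensors $\lambda_j,\kappa_j,\kappa_j'$ for $j\le J$. Add the chains $(b_j',\kappa_j)$ and $(\kappa_j,\kappa_j')$ for $j\le J$, and the chain $(o,\lambda_1,\dots,\lambda_J)$. For each $j$ make the following attachments.

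| Row | Chain | Points attached |
|---|---|---|
| 1 | $(b_j',\kappa_j)$ | $b_j$ |
| 2 | $(o,b_j)$ | $\kappa_j$ |
| 3 | $(\kappa_j,\kappa_j')$ | $o,\lambda_1,\dots,\lambda_J$ |
| 4 | $(o,\lambda_1,\dots,\lambda_J)$ | $\kappa_j$, and $\kappa_j'$ oddly |
| 5 | $(b_j',\kappa_j)$ | $\lambda_j$ |
| 6 | $(o,b_j')$ | $\lambda_j$ |

No point is attached twice to the same chain. Finally, join $o$ to the last sensor $z_{J+1}$ of the chain $(o,\lambda_1,\dots,\lambda_J)$. This is the *closing edge* of the block. The marked edge $e_k$ is the closing edge for the output sum of $\Phi_k$.

*Step 3: scale factors and part* (a). Every horizontal point other than $o$ occurs exactly once as a member of a chain in a place other than the first. We can thus define $s(o)=1$ and, in each chain,
$$s(t_j)=s(t_1)\gamma_j/\gamma_1.$$
Each point is reached from $o$ through at most three chains, so $s(t)=1+O(\epsilon)$. Put $\xi(t,t')=s(t)s(t')D(t,t')$ for all horizontal $t,t'$. In every chain,
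$$S_j(t)=\frac{\gamma_1}{s(t_1)s(t)}\sum_{i=1}^j(-1)^{i-1}\xi(t_i,t).\tag{6}$$

Suppose the chain edges and the attaching edges are exact. By (4), if $t$ is attached to a chain, then $S_j(t)$ takes the same value for all even $j$. By (6) this says that $\xi(t_i,t)=\xi(t_{i+1},t)$ for odd $i$. An odd attachment gives the same equation for even $i$. Call these the *attachment equations*.

In a block, rows 1 and 2 give $\xi(b_j,b_j')=\xi(b_j,\kappa_j)=\xi(o,\kappa_j)$. Rows 3 and 4 say that $\xi(t,\kappa_j)$ and $\xi(t,\kappa_j')$ have one common value for $t\in\{o,\lambda_1,\dots,\lambda_J\}$. Rows 5 and 6 give $\xi(\lambda_j,\kappa_j)=\xi(\lambda_j,b_j')=\xi(\lambda_j,o)$. So the attachment equations are equivalent to
$$\xi(b_j,b_j')=\xi(\lambda_j,o)=\xi(\lambda_j,b_j')=\xi(\kappa_j,b_j)=\xi(\kappa_j,t)=\xi(\kappa_j',t)\tag{7}$$
for all $j\le J$ and $t\in\{o,\lambda_1,\dots,\lambda_J\}$.

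In the chain $(o,\lambda_1,\dots,\lambda_J)$ we have $D(z_0,o)=0$ and $\xi(o,o)=0$. By (4), (6) and (7), the closing edge satisfies
$$D(z_{J+1},o)=\frac{\gamma_1}{\Lambda_{J+1}}\sum_{j=1}^J(-1)^j\xi(b_j,b_j').\tag{8}$$
Thus the unmarked closing edges enforce the auxiliary equations. Part (a) follows, with $\nu_k=\pm2^{-g}\gamma_1/\Lambda_{J+1}$.

*Step 4: part* (b). A core sensor $c$ occurs in at least two blocks, so at least two points of $H$ are attached to the chain $(o,c)$. Lemma 1 pins $z_0$ and $z_2$ of this chain, then $z_1$, and then $c$. Now all horizontal points are pinned. In any chain, $z_1$ is adjacent to $t_1$ and $t_2$ and so is pinned. The other sensors of the chain follow one triangle at a time.

*Step 5: the horizontal vectors in part* (c). The core variables lie in $[0.77,1.23]$. Give the auxiliary variables the values from Step 1. We must realize these values and the equations (7). Prescribing a value in $[0.77,1.23]$ for $\xi(t,t')$ amounts to prescribing $v(t)^Tv(t')$, with modulus at most $1/4$.

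Take orthonormal vectors $f(t)$, $t\in H$, orthogonal to $E$. Below, $g$ and $g'$ denote prescribed inner products, and $\phi(t)>0$ is chosen to make $v(t)$ a unit vector.

Set $v(o)=f(o)$. For an auxiliary pair $(b,b')$, set $v(b)=f(b)$ and $v(b')=gv(b)+\phi(b')f(b')$. Then $v(o)$ is orthogonal to the vectors of all base points. In each block set
$$v(\lambda_j)=g\,v(o)+g'v(b_j')+\phi(\lambda_j)f(\lambda_j),$$
$$v(\kappa_j)=g\,v(o)+g'v(b_j)+\sum_{i=1}^J\beta_if(\lambda_i)+\phi(\kappa_j)f(\kappa_j).$$
Here $\phi(\lambda_j)^2\ge7/8$, and $\beta_i$ is chosen to give $v(\kappa_j)^Tv(\lambda_i)$ its prescribed value. The first two terms of $v(\kappa_j)$ contribute at most $1/8$ in modulus to this product. Hence
$$\beta_i^2\le\frac{(1/4+1/8)^2}{7/8}=\frac9{56},\qquad \phi(\kappa_j)^2\ge1-\frac18-\frac{45}{56}=\frac1{14}.$$
Define $v(\kappa_j')$ in the same way, with $g'=0$. Now (7) holds.

To prove (I), take $\zeta=\zeta_0+\sum_{t\in H}\psi_tf(t)$ and solve for the $\psi_t$ in the order of construction. Each $v(t)$ is $\phi(t)f(t)$ plus at most seven bounded multiples of earlier vectors. Each earlier vector is a core vector, a vector $v(t')$ with $t'\in H$, or some $f(\lambda_i)$. Its product with $\zeta$ is accordingly at most $\eta$ in modulus or equal to $\psi_{\lambda_i}$. The last case arises only when $t$ is some $\kappa_j$ or $\kappa_j'$. Thus every $\psi_t=O(\eta)$, and (I) follows.

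*Step 6: the vertical vectors in part* (c). Fix a chain. We seek a unit vector $v(z_0)$ such that

- $D(z_0,t_j)=-S_{j-1}(t_j)$ for each member $t_j$;
- $D(z_0,t)=0$ for each point $t$ attached at the even sensors;
- $D(z_0,t)=-S_1(t)$ for each oddly attached point $t$.

These conditions prescribe inner products of size $O(h)$ with the vectors of distinct horizontal points. At most two of these points are in the core. If there are two, they form a core pair, so their vectors have inner product at most $0.22$ in modulus. Some $\zeta_0\in E$ of norm $O(h)$ therefore meets the core conditions. By (I), some $\zeta$ of norm $O(h\sqrt n)<1$ meets them all. Add to $\zeta$ a multiple of a new orthogonal direction to obtain $v(z_0)$.

Lemma 2(b) makes the chain edges exact. The attachment equations hold by (7), so (4) makes the attaching edges exact. The unmarked closing edges are exact by (8). ∎

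## 5 Simulating a Semidefinite System

We can now state the main result.

**Theorem 1** *For each $d\ge2$ there are constants $0<\epsilon<1/2$ and $K\ge1$ with the following property. Let $A_1,\dots,A_M\in\mathcal S^N$ be integer matrices, and let $L$ be $N+M$ plus the number of binary digits of their nonzero entries. In polynomial time one can construct a graph with $n\le KL$ points and $d+1$ anchors, distinct edges $e_1,\dots,e_M$, sensors $\sigma_1,\dots,\sigma_N$, and rational positions $p^*$ with $\|p_i^*\|\le2$, such that the following holds for every $p$ in*
$$\mathcal P=\Big\{p:\ \max_i\|p_i-p_i^*\|<\frac1{Kn^2}\Big\}.$$
*Call a feasible $Z$ conforming if all edges other than $e_1,\dots,e_M$ are exact. There are a matrix $B\in\mathbb R^{m\times N}$ and numbers $0<|\mu_k|\le1$, depending on $p$, such that the positive semidefinite matrix $Q(Z)=B^TW(Z)B$ has these properties.*

**(a)** *If $Z$ is conforming, then $\rho_{e_k}(Z)=\mu_k\langle A_k,Q(Z)\rangle$ for all $k$.*

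**(b)** *If $Z$ is conforming and $Q(Z)_{ii}=0$, then $\sigma_i$ has its true position and zero trace. If this occurs for $i=1$, then $Z=Z^{\rm true}$.*

**(c)** *If $Z$ is conforming, then $\max_i\|x_i-p_i\|\ge Q(Z)_{11}/K$.*

**(d)** *For every $Q\succeq0$ with $\max_iQ_{ii}=Q_{11}=\epsilon^2$, there is a conforming $Z$ with $Q(Z)=Q$ and $\|x_{\sigma_i}-p_{\sigma_i}\|\ge Q_{ii}$ for all $i$.*

**Proof.** *The graph.* The core consists of $a,a'$ and sensors $c_{ij}$ with $i\le N$ and $j\le6$. Apply Proposition 1 to the $2N$ forms
$$\sum_j(-1)^j\xi(c_{ij},a),\qquad\sum_j(-1)^j\xi(c_{ij},a'),\tag{9}$$
and the $M$ forms
$$\sum_{i,i'}(A_k)_{ii'}\sum_{j,j'}(-1)^{j+j'}\xi(c_{ij},c_{i'j'}),\tag{10}$$
where $\xi(c,c)=0$. The edges $e_1,\dots,e_M$ are the marked edges of (10).

Add vertical sensors $\sigma_1,\dots,\sigma_N$, and join $\sigma_i$ to $a,c_{i1},\dots,c_{i6}$. Add two more vertical sensors $\tau_1,\tau_2$, and join each to $a$, to $c_{11},\dots,c_{16}$, and to all of $H$.

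*The positions.* We require Assumption 1 and
$$(-1)^j\big(\theta(c_{ij})-\theta(a)\big)>0\quad\text{for all }i,j.\tag{11}$$
Put the hubs at the origin and at the last $d-2$ coordinate unit vectors. Put the other points at rational positions very near the unit circle of $\mathbb R^2\times\{0\}$. Their angles can be spaced so that the required inequalities, and the gaps between angles, have margin of order $\epsilon h/n=\epsilon^3/n^2$. The coordinate frame of Section 3 can be chosen Lipschitz in the hubs. So for large $K$ the requirements hold throughout $\mathcal P$. Fix $p\in\mathcal P$.

*Part* (a). For any lifting put
$$\bar u_i=\sum_j(-1)^js(c_{ij})u(c_{ij}),\qquad\bar v_i=\sum_j(-1)^js(c_{ij})v(c_{ij}),$$
and let $w_i$ be the part of $\bar v_i$ orthogonal to $\mathbb R^2$. Note that $\|\bar u_i\|=O(\epsilon)$. Let column $i$ of $B$ have the entry $(-1)^js(c_{ij})/r(c_{ij})$ in row $c_{ij}$, and zeros elsewhere. By (3), $Q(Z)_{ii'}=w_i^Tw_{i'}$.

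If $Z$ is conforming, the forms (9) vanish by Proposition 1(a). This says that $\bar v_i-\bar u_i$ is orthogonal to $u(a)$ and $u(a')$, that is,
$$\bar v_i=\bar u_i+w_i.\tag{12}$$
The form (10) then equals
$$\sum_{i,i'}(A_k)_{ii'}\big(\bar u_i^T\bar u_{i'}-\bar v_i^T\bar v_{i'}\big)=-\langle A_k,Q(Z)\rangle.$$
Proposition 1(a) and (3) give (a), with nonzero $\mu_k=O(h)$.

*Part* (b). Let $\hat u$ be $u(a)$ rotated by $\pi/2$. By (11),
$$\chi_i:=\hat u^T\bar u_i=\sum_j(-1)^js(c_{ij})\sin\big(\theta(c_{ij})-\theta(a)\big)>0.$$
So $\bar u_i$ and $u(a)$ are linearly independent.

If $Q(Z)_{ii}=0$, then $\bar v_i=\bar u_i$. Any sensor $z$ joined to $a,c_{i1},\dots,c_{i6}$ then has $v(z)^Tg=u(z)^Tg$ for $g=u(a)$ and for $g=\bar u_i$. By Lemma 1 it is pinned. This applies to $\sigma_i$.

For $i=1$ it also applies to $\tau_1$ and $\tau_2$, which then pin all of $H$. Every core sensor occurs in two of the forms (9), so Proposition 1(b) pins the core and the chains. Lemma 1 pins the remaining $\sigma_i$. Hence $Z=Z^{\rm true}$.

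*Part* (c). For each sensor $c$, (3) gives
$$\|v^\perp(c)\|^2=1-\|v^\parallel(c)\|^2\le2\|v^\parallel(c)-u(c)\|\le4\|x_c-p_c\|.$$
The vector $w_1$ is a combination of six such vectors with bounded coefficients, so (c) follows.

*Part* (d). Let $E=\mathbb R^2\oplus\mathbb R^N\oplus F_1\oplus\cdots\oplus F_N$, where $\dim F_i=5$. Choose $w_1,\dots,w_N\in\mathbb R^N$ with Gram matrix $Q$. We construct a lifting that satisfies (12) with these vectors.

First we place $\sigma_i$. Put $\varphi=\theta(\sigma_i)-\theta(a)$ and
$$\hat v_i=\frac{(\chi_i^2-Q_{ii})\hat u+2\chi_iw_i}{\chi_i^2+Q_{ii}},\qquad v(\sigma_i)=\cos\varphi\;u(a)+\sin\varphi\;\hat v_i.$$
Then $\hat v_i$ is a unit vector orthogonal to $u(a)$, and $\hat v_i^T(\bar u_i+w_i)=\chi_i$. So $v(\sigma_i)$ is a unit vector, the edge $(\sigma_i,a)$ is exact, and
$$v(\sigma_i)^T(\bar u_i+w_i)=u(\sigma_i)^T\bar u_i.\tag{13}$$
Since $\chi_i^2+Q_{ii}=O(\epsilon^2)$, (3) gives
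$$\|x_{\sigma_i}-p_{\sigma_i}\|=r(\sigma_i)\sin\varphi\,\frac{2Q_{ii}}{\chi_i^2+Q_{ii}}\ge Q_{ii}.$$

Next we place $c_{i1},\dots,c_{i6}$. Let $R$ be the part of $\bar u_i+w_i$ orthogonal to $v(\sigma_i)$, so that $\|R\|=O(\epsilon)$. Put
$$\eta_j=u(\sigma_i)^Tu(c_{ij})=O(h),\qquad l_j=s(c_{ij})\sqrt{1-\eta_j^2}=1+O(\epsilon).$$
Let $f_1,\dots,f_6\in F_i$ be unit vectors with mutual inner products $-1/5$. Their sum is zero. Set $g_j=l_jf_j$ for $j\le4$, and $G=R-g_1-\dots-g_4$. Then $G=f_5+f_6+O(\epsilon)$ and $G\perp f_5-f_6$. Set
$$g_5=\alpha G+\beta(f_5-f_6),\qquad g_6=G-g_5,\qquad\alpha=\frac12+\frac{l_5^2-l_6^2}{2\|G\|^2},$$
with $\beta=1/2+O(\epsilon)$ chosen so that $\|g_5\|=l_5$. The choice of $\alpha$ gives $\|g_6\|=l_6$. All the $g_j$ are orthogonal to $v(\sigma_i)$, and they sum to $R$. Define
$$v(c_{ij})=\eta_jv(\sigma_i)+(-1)^jg_j/s(c_{ij}).$$
These are unit vectors, the edges $(\sigma_i,c_{ij})$ are exact, and (13) gives (12).

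Moreover $v(c_{ij})=(-1)^jf_j+O(\epsilon)$. So each core pair has inner product at most $1/5+O(\epsilon)\le0.22$ in modulus. Proposition 1(c) extends the lifting so that the added unmarked edges are exact. The marked edges of (9) are exact by (12) and Proposition 1(a).

It remains to place each $\tau\in\{\tau_1,\tau_2\}$. We need $v(\tau)^Tv(t)=u(\tau)^Tu(t)$ for each of its horizontal neighbors $t$, and these values are $O(h)$. Take
$$\zeta_0=\big(u(\tau)^Tu(a)\big)u(a)+\psi w_1+f,\qquad \psi\in\mathbb R,\ f\in F_1.$$
This meets the condition for $a$. Choose $\psi$ so that $\zeta_0^T\bar v_1=u(\tau)^T\bar u_1$. By (12) this equation does not involve $f$, and $\|w_1\|=\epsilon$ gives $\|\psi w_1\|=O(h/\epsilon)$.

The projections of $v(c_{11}),\dots,v(c_{15})$ on $F_1$ are within $O(\epsilon)$ of a fixed basis. So some $f$ of norm $O(h/\epsilon)$ meets the conditions for $c_{11},\dots,c_{15}$. The condition for $c_{16}$ then follows from the equation for $\bar v_1$.

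Property (I) now gives a vector $\zeta$ that also meets the conditions for $H$, with $\|\zeta\|=O(h\sqrt n/\epsilon)=O(\epsilon)<1$. Adding a multiple of a new orthogonal direction yields the unit vector $v(\tau)$. ∎

The matrix $B$ and the numbers $\mu_k$ vary with $p$, but the simulated matrices $A_k$ do not. This is why degeneracy of the system survives perturbation of the points.

## 6 Error Analysis for the SDP Relaxation

From here on, implied constants may depend on $d$. We apply Theorem 1 to systems that contain the equations
$$Q_{1,j+1}=Q_{jj},\qquad j=2,\dots,N-1,\tag{14}$$
doubling equations where needed to make the $A_k$ integral. In a positive semidefinite matrix, a zero diagonal entry forces a zero row. So for $Q\succeq0$ satisfying (14),
$$Q_{NN}=0\ \Longrightarrow\ Q_{22}=0.\tag{15}$$
On the other hand, for $0<t<1$, let
$$y=\big(1,t,t^2,t^4,\dots,t^{2^{N-2}}\big)^T,\qquad Q^t=\epsilon^2yy^T.$$
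Then $Q^t$ satisfies (14) and the hypothesis of Theorem 1(d). Let $Z^t$ be the resulting conforming matrix.

Consider the data $d_{ij}^2=\ell_{ij}(Z^t)$, which we call the *$t$-data*. For them (2) has optimal value zero. Every solution $Z$ therefore has the same residuals as $Z^t$. It is conforming, and by Theorem 1(a),
$$\langle A_j,Q(Z)\rangle=\langle A_j,Q^t\rangle\quad\text{for all }j.\tag{16}$$

**Proposition 2** *For $d\ge2$ and $k\ge1$ there are a graph with $n=O(k)$ points, a sensor $\sigma$, and a set $\mathcal P$ as in Theorem 1, such that the following hold for every $p\in\mathcal P$.*

**(a)** *With exact data, $\sigma$ has its true position and zero trace in every solution of* (2).

**(b)** *There are data with arbitrarily small noise $\delta>0$ for which some interior solution of* (2) *has*
$$\|x_\sigma-p_\sigma\|\ge\epsilon^2\delta^{2^{-k}}.$$

**(c)** *For these data, every solution of* (2) *is at distance at least $c\,\delta^{2^{-k}}$ from the solution set for exact data, where $c>0$ does not depend on $\delta$.*

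**Proof.** Let $N=k+3$. Use (14) together with $Q_{2N}=0$ and $Q_{NN}=0$, and take $\sigma=\sigma_2$. With exact data, Theorem 1(a) and (15) give $Q(Z)_{22}=0$ for every solution. Theorem 1(b) gives (a).

The $t$-data have noise
$$0<\delta\le\epsilon^2(y_2y_N+y_N^2)<y_N=(t^2)^{2^k}.$$
In the solution $Z^t$, the error of $\sigma$ is at least $\epsilon^2t^2>\epsilon^2\delta^{2^{-k}}$. Interior solutions are dense in the solution set, so (b) follows.

By (16), every solution for the $t$-data has
$$Q(Z)_{22}\ge Q(Z)_{2N}^2/Q(Z)_{NN}=\epsilon^2t^2.$$
The conforming matrices form a bounded set, on which the polynomial $Q(Z)_{22}$ is Lipschitz. This gives (c). ∎

Recall Sturm's theorem [13]. A feasible system of linear equations in a positive semidefinite matrix has a singularity degree $s$, the number of facial reduction steps it needs, and $s$ is at most the order of the matrix. On any bounded set of positive semidefinite matrices, the distance to the solution set is at most a constant times the residual raised to the power $2^{-s}$. Comparing this with Proposition 2(c) gives the following.

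**Corollary 1** *For the graphs of Proposition 2 and every $p\in\mathcal P$, the system $\rho_{ij}(Z)=0$, $(i,j)\in\mathcal A$, over the feasible set of* (2) *has singularity degree at least $k=\Omega(n)$.*

Since $s\le m+d$ always, the worst exponent over generic networks is $2^{-\Theta(n)}$.

If the whole network is uniquely localizable and generic, the theorem of Gortler and Thurston rules out a large singularity degree. We show next that the difficulty can then reappear in the constant.

**Proposition 3** *For $d\ge2$ and $k\ge1$ there are a graph with $n=O(k)$ points and a set $\mathcal P$ as in Theorem 1, such that the following hold for every $p\in\mathcal P$.*

**(a)** *The network is uniquely localizable.*

**(b)** *There are data with noise $\delta\le2^{-2^k}$, confined to two edges, for which every solution of* (2) *has $\max_i\|x_i-p_i\|\ge\epsilon^2/K$.*

**(c)** *With exact data, some feasible $Z$ has objective value at most $2^{-2^k}$ and $\max_i\|x_i-p_i\|\ge\epsilon^2/K$.*

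**Proof.** Let $N=k+2$. Use (14) together with $Q_{11}=2Q_{12}$, $Q_{1N}=0$ and $Q_{NN}=0$. With exact data, (15) gives $Q(Z)_{22}=0$ for every solution. Hence $Q(Z)_{12}=0$ and $Q(Z)_{11}=0$. Theorem 1(b) gives (a).

For $t=1/2$, the matrix $Q^t$ violates only the last two equations. The $t$-data have noise at most $\epsilon^2(y_N+y_N^2)<y_N=2^{-2^k}$. By (16), every solution has
$$Q(Z)_{11}\ge Q(Z)_{1N}^2/Q(Z)_{NN}=\epsilon^2.$$
Theorem 1(c) gives (b). For (c), take $Z=Z^t$. ∎

Interior-point methods reach objective value $\eta$ in time polynomial in $n$ and $\log(1/\eta)$. This underlies the polynomial-time localization of uniquely localizable networks in [12]. By part (c), $\log(1/\eta)$ may have to be exponential in $n$ before that guarantee implies a small position error.

The dual certificates of [4] suffer in the same way. Suppose weights $\omega_{ij}$ satisfy $\sum_j\omega_{ij}(p_i-p_j)=0$ at each sensor. Suppose also that $\sum\omega_{ij}(y_i-y_j)^2\ge\lambda\|y\|^2$, with $\lambda>0$, for all $y\in\mathbb R^n$ that vanish at the anchors. Then every feasible $Z$ has
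$$\sum\omega_{ij}\rho_{ij}(Z)=\sum\omega_{ij}\|(q_i-p_i)-(q_j-p_j)\|^2\ge\lambda\max_i\|x_i-p_i\|^2.$$
So in these networks $\lambda/\max|\omega_{ij}|=O(2^{-2^k})$ for every such certificate.

The next result shows that the loss of accuracy is caused by the relaxation.

**Proposition 4** *For the graphs of Proposition 3, draw $p$ uniformly from $\mathcal P$. With probability tending to 1 as $k\to\infty$, the following holds. For all data with $\delta\le2^{-2^k}$, every solution of* (1) *has*
$$\max_i\|x_i-p_i\|=O\big(n\,2^{-2^{k-1}}\big).$$

**Proof.** Put $\eta=2^{-2^{k-1}}$ and condition on the hubs. Delete the hubs from the graph and fix a spanning forest rooted at $a$ and $a'$. A choice of signs on its edges defines integer linear forms $\Theta_i$ in the angles. At the roots $\Theta_i=\theta(i)$, and along an edge from parent $i$ to child $j$,
$$\Theta_j=\Theta_i\pm(\theta(j)-\theta(i)).$$
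For all edges that avoid the hubs and all choices of signs, consider the forms
$$\Theta_j-\Theta_i\mp(\theta(j)-\theta(i)).\tag{17}$$
There are at most $2^nn^2$ of them, and their coefficients are $O(n)$.

The angles are independent, with densities $O(n^2)$ on intervals of length $O(n^{-2})$. So a form that is not identically zero lies within $O(n\eta)$ of $2\pi\mathbb Z$ with probability $O(n^3\eta)$. Since $n=O(k)$, with probability tending to 1 none does. Assume this.

Let $x$ solve (1). Comparing its objective value with that of $p$ shows that each squared edge length is within $2\eta^2$ of its true value. By the hub edges, $x_i$ and $p_i$ have the same radius and the same last $d-2$ coordinates, up to $O(\eta^2)$. On each other edge, the angles $\theta'$ of $x$ therefore satisfy
$$\cos(\theta'(j)-\theta'(i))=\cos(\theta(j)-\theta(i))+O(\eta^2).$$
Hence $\theta'(j)-\theta'(i)=\pm(\theta(j)-\theta(i))+O(\eta)$ modulo $2\pi$.

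With these signs, $\theta'(i)=\Theta_i+O(n\eta)$ modulo $2\pi$. Each corresponding form (17) is within $O(n\eta)$ of $2\pi\mathbb Z$, so it vanishes identically. Replacing each $\theta(i)$ by $\Theta_i$ thus keeps every edge exact. By Proposition 3(a), the resulting placement is $p$. Hence $\|x_i-p_i\|=O(n\eta)$. ∎

## 7 Testing Unique Localizability

An instance of *semidefinite feasibility* asks whether some $U\succeq0$ satisfies $\langle C_j,U\rangle=b_j$ for all $j$, where the $C_j$ and $b_j$ are integral. Comparing numbers given by arithmetic circuits reduces to this problem [15]. Universal rigidity can be posed as an SDP, and its complexity is discussed in [3, Section 1.4]. We show that the full difficulty of semidefinite feasibility is present on open sets.

We use the following bound of Porkolab and Khachiyan [9]. There is a polynomial $P$ such that a feasible instance of bit size $L$ has a solution whose entries are at most $2^{2^{P(L)}}$ in modulus.

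**Proposition 5** *Fix $d\ge2$. From an instance of semidefinite feasibility one can compute, in polynomial time, a graph and a set $\mathcal P$ as in Theorem 1 with the following property. If the instance is infeasible, the network is uniquely localizable for every $p\in\mathcal P$. If it is feasible, the network is uniquely localizable for no $p\in\mathcal P$.*

**Proof.** We may assume that $P(L)$ is a positive integer. Let $N=P(L)+1$. Let $Q$ have a leading principal block of order $N$ and a trailing principal block $U'$ of the order of $U$. Apply Theorem 1 to the equations (14), $Q_{11}=2Q_{12}$, and
$$\langle C_j,U'\rangle=b_jQ_{NN}\quad\text{for all }j.$$

Suppose (2) with exact data has a solution $Z\ne Z^{\rm true}$. By Theorem 1(a) and (b), $Q=Q(Z)$ satisfies the equations and $Q_{11}>0$. Then $Q_{12}>0$, so $Q_{22}>0$, and (15) gives $Q_{NN}>0$. Thus $U'/Q_{NN}$ is a solution of the instance.

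Conversely, let $U$ be a solution obeying the bound above. Take $y$ as in Section 6 with $t=1/2$, so that $y_N^2=2^{-2^{P(L)}}$. The matrix
$$Q=\epsilon^2\operatorname{diag}(yy^T,\ y_N^2U)$$
satisfies the equations and the hypothesis of Theorem 1(d). The resulting $Z$ has all edges exact. Since $Q(Z)\ne0$, it differs from $Z^{\rm true}$. ∎

In particular, suppose a polynomial-time algorithm decided unique localizability correctly with probability at least $2/3$, for every graph and every such $\mathcal P$, when $p$ is drawn uniformly from a rational grid in $\mathcal P$ of polynomial bit size. Then semidefinite feasibility would have a randomized polynomial-time algorithm. Perturbing the positions is thus quite different from perturbing the data of a general SDP, as is done in [18].

## 8 Individual Traces

A sensor with zero trace in an interior solution of (2) has the same position in all solutions [16, Proposition 2]. Tseng asked about the converse. For exact data, the converse holds for the edge-based relaxation [8]. For (2) it fails. The following example, unlike the earlier ones, uses special position.

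**Proposition 6** *For each $d\ge2$ there is a network with exact data in which some sensor has its true position in every solution of* (2) *and a positive trace in every interior solution.*

**Proof.** Let $\mathcal F$ be the space of functions $f(s,t)$ on $\mathbb R^d\times\mathbb R^d$ that are affine in each argument separately. Let $\Sigma=\{(s,t):s^Tt=-1\}$. If $f\in\mathcal F$ vanishes on $\Sigma$, then $f(s,t)=f(0,t)(1+s^Tt)$ for $t\neq0$. Since $f$ is affine in $t$, the factor $f(0,t)$ is constant.

As $\mathcal F$ has finite dimension, we can choose finitely many $(s_k,t_k)\in\Sigma$ such that every $f\in\mathcal F$ vanishing at them vanishes on $\Sigma$. We can also arrange that the points $s_k,t_k,0$ are distinct and that the $t_k$ affinely span $\mathbb R^d$. Place anchors at the $s_k$, and sensors at $0$ and at the $t_k$. Join all pairs of sensors, and join $s_k$ to $t_k$.

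In any solution the sensors are placed by an affine isometry $T$ of $\mathbb R^d$ into a larger space. The function $\|T(t)-s\|^2-\|t-s\|^2$ lies in $\mathcal F$ and vanishes at the chosen pairs. It is therefore a multiple of $1+s^Tt$. At $t=0$, this says that $T(0)^Ts$ does not depend on $s$. So the sensor at $0$ has $x=0$.

The isometry $T(t)=(0,t,\sqrt2)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ keeps every edge exact and gives this sensor trace 2. The trace is concave and nonnegative on the solution set, so it is positive at every interior solution. ∎

## 9 Future Directions

Our graphs have hubs adjacent to all sensors, and they omit many short edges. Can Theorem 1 be realized by unit disk graphs? This would bear on the random networks used in simulations.

The noise in Section 6 is chosen with knowledge of the positions. How does (2) behave on the same networks under independent random noise?

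Proposition 4 leaves room for a better conditioned relaxation. Is there one of polynomial size whose error constant is at most singly exponential for most positions of every uniquely localizable network?

Finally, we have not determined whether the phenomenon in Proposition 6 can occur for generic positions.
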